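# Asymptotic Multifunctions that Force Solvability of the MCP, and their Degree Sets

Claude

*Autonomous unpublished manuscript*

Let $F:\mathbb R^n_+\hookrightarrow\mathbb R^n$ be upper semicontinuous with nonempty compact convex values. Solvability of its multivalued complementarity problem (MCP) is often deduced from an asymptotic multifunction $F^\infty_c$. We ask how much this multifunction determines. Suppose that the re-scaling function $c$ is continuous, regularly varying and tends to infinity, that $F$ is $c$-asymptotically bounded, and that the homogeneous problem for $F_c^\infty$ has only the zero solution. Let $H$ be the restriction of $F^\infty_c$ to the unit simplex. The degrees of all such mappings with the same $H$ form a set $D(H)\subseteq\mathbb Z$, and their problems are all solvable exactly when $0\notin D(H)$. For $n=2$, $D(H)$ is either one explicit integer or all of $\mathbb Z$. For each $n\ge3$, every nonempty set of integers occurs, and polyhedral $H$ give precisely the nonempty recursively enumerable sets. For $n\geq 3$, whether $H$ forces solvability is undecidable for rational polyhedral $H$; for general $H$ this property is neither Borel nor stable under perturbation of the graph. It is stable if $n=2$ or $H$ is polyhedral.

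*Keywords:* Complementarity problem, asymptotic multifunction, topological degree, sensitivity, undecidability

*Mathematics Subject Classification:* 90C33, 49J53, 47H11, 03D35

## 1. Introduction, notation and basic definitions

For a multifunction $F:\mathbb R^n_+\hookrightarrow\mathbb R^n$ and $q\in\mathbb R^n$, let $\mathcal S(q,F)$ be the set of points $\bar x$ for which some $\bar y$ satisfies

$$\bar x\ge0,\quad \bar y\in F(\bar x),\quad \bar y+q\ge0,\quad\langle\bar y+q,\bar x\rangle=0.\tag{1}$$

Gowda and Pang [14] studied (1) through a limit of $F$ at infinity, taken after re-scaling by a power; see also [9]. Flores-Bazán [8] allowed general re-scaling functions $c$, such as $t\ln(1+t)$, and defined the $c$-asymptotic multifunction $F_c^\infty$ and its analogue for sequences. His Theorem 5.2 shows that if $F_c^\infty$ is regular, then $\mathcal S(q,F)$ is nonempty and compact for all $q$. This conclusion holds for *every* asymptotically bounded mapping with the same asymptotic multifunction. We ask which asymptotic multifunctions force solvability in this way.

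If the limit is single-valued, it has a degree, every mapping with that limit inherits it, and a nonzero degree can replace regularity. This is the content of the existence theorems of Gowda [13] and Gowda and Sossa [15]. Degree theory also covers convex or acyclic values [4, 12]. But the values of $F_c^\infty$ need only be connected, even for a continuous function $F$, and mappings with the same limit can then have different degrees. We are thus led to a *set* of degrees. Hopf's theorem shows that solvability is forced exactly when this set omits zero.

Our main purpose is to find out what the degree set can be. In the plane it is a singleton or $\mathbb Z$, which gives an explicit necessary and sufficient replacement for regularity. From dimension three on it is an arbitrary nonempty set, and no such replacement can be algorithmic, or even Borel. Moreover, the two notions of [8] then behave differently: a multifunction may force solvability as the limit of one mapping and fail to do so as the limit of a sequence.

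We know of no earlier study of these sets, but there are related results in topology. Extendability of maps is undecidable by a reduction from Diophantine equations [5]. Franek and Krčál [10] deduced that robust solvability of $n$ equations on a complex of dimension $2n-2$ is undecidable for odd $n\ge3$. Their uncertainty sets are balls, and their problem is decidable for three equations in three unknowns. Gafni and Koutsoupias [11] obtained an undecidable selection problem over a triangle from the word problem, using abstract complexes as values; our values must lie in $\mathbb R^3$. Which sets are sets of degrees between two closed manifolds is an analogous question, for which see [7]. Finally, the idea of obtaining multiplication from commutation and exponent sums is due to Büchi and Senger [2], and was developed for groups by Ciobanu and Garreta [6].

Section 2 gives the solvability criterion, and Section 3 treats the planar and polyhedral cases. Section 4 contains the main construction, which is applied in Section 5. Section 6 concerns sensitivity and sequences.

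Throughout, $n\ge2$, $e=(1,\dots,1)$, $e^i$ are the unit vectors, and $\Delta\doteq\{v\ge0:\langle e,v\rangle=1\}$. We write $z=z^+-z^-$ for the decomposition into positive and negative parts. As in [8], $\mathcal X$ is the class of *cusco* multifunctions $\mathbb R^n_+\hookrightarrow\mathbb R^n$, meaning upper semicontinuous with nonempty compact convex values.

We fix a **continuous** function $c$ in the class $\mathcal C_0$ of [8]: thus $c>0$ on $]0,+\infty[$, $c(t)\to+\infty$, and $c(\lambda t)/c(t)$ has a finite limit as $t\to+\infty$ for each $\lambda>0$. By the uniform convergence theorem [1, Theorem 1.5.2], $c(t_k)/c(\lambda_k)\to1$ whenever $t_k\to+\infty$ and $t_k/\lambda_k\to1$. On $\Delta$ the definitions of [8] therefore take the following form. A mapping $F\in\mathcal X$ is *$c$-asymptotically bounded*, written $F\in\mathcal X_c$, if $F(tv)/c(t)$ is bounded on $E\doteq[1,+\infty[\times\Delta$. For $v\in\Delta$,

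$$F^\infty_c(v)=\Big\{w:\ \exists\,t_k\to+\infty,\ \Delta\ni v^k\to v,\ y^k\in F(t_kv^k),\ \frac{y^k}{c(t_k)}\to w\Big\}.$$

We call this restriction to $\Delta$ the *profile* of $F\in\mathcal X_c$. By homogeneity [8, Theorem 2.5], it determines $F_c^\infty$ off the origin.

Functions and multifunctions on $\Delta$ are identified with their graphs. Let $\mathcal K$ be the space of multifunctions $\Delta\hookrightarrow\mathbb R^n$ with nonempty values and compact graph, with the Hausdorff distance. Every profile belongs to $\mathcal K$. Let $\mathcal O_\varepsilon(H)$ be the open $\varepsilon$-neighborhood of $H$ in $\Delta\times\mathbb R^n$, and set

$$N\doteq\{(v,w)\in\Delta\times\mathbb R^n:\ w\ge0,\ \langle w,v\rangle=0\}.$$

We say that $H\in\mathcal K$ is:

- $\mathbf R_0$ if $H\cap N=\emptyset$; for the profile of $F$ this means $\mathcal S(0,F_c^\infty)=\{0\}$;
- (*rational*) *polyhedral* if it is a finite union of (rational) polytopes;
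- *forcing* if it is a profile, and $\mathcal S(q,F)$ is nonempty and compact for every $q$ and every $F\in\mathcal X_c$ with profile $H$.

Perturbations of order $o(c)$ do not change the profile. Hence a forcing profile automatically gives the robustness under perturbations considered in [8, Section 5].

## 2. Degree sets and a solvability criterion

For $F\in\mathcal X$, consider the normal map

$$\Phi_F(z)\doteq F(z^+)-z^-.$$

Then $\mathcal S(q,F)=\{z^+:0\in\Phi_F(z)+q\}$. We use the degree for cusco maps [4]. It extends the Brouwer degree and has the usual existence, excision and homotopy properties.

Suppose that $F\in\mathcal X_c$ has an $\mathbf R_0$ profile $H$. The zeros of $\Phi_F+q$ are bounded, uniformly for bounded $q$. Indeed, an unbounded sequence of zeros would have a subsequence with $(z^k)^+=t_kv^k$, $v^k\in\Delta$, $t_k\to+\infty$, and the points $(v^k,(z^k)^-/c(t_k))$ would cluster in $H\cap N$. So the degree of $\Phi_F+q$ at $0$ on large balls does not depend on $q$. We denote it by $\deg F$.

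**Definition 2.1.** The *degree set* of an $\mathbf R_0$ profile $H$ is
$$D(H)\doteq\{\deg F:\ F\in\mathcal X_c\text{ has profile }H\}.$$

For a continuous $f:\Delta\to\mathbb R^n$, put $\hat f(tv)\doteq tf(v)$ for $t\geq0$. If $f\cap N=\emptyset$, then $0$ is the only zero of $\Phi_{\hat f}$, and we denote its index by $\deg f$. This integer is invariant under homotopies of $f$ that avoid $N$.

**Definition 2.2.** A *track* of $H\in\mathcal K$ is a continuous map $\phi:E\to\mathbb R^n$ such that, for each $\varepsilon>0$, $\phi_t\doteq\phi(t,\cdot)\subseteq\mathcal O_\varepsilon(H)$ for all large $t$. If $H$ is $\mathbf R_0$, then $\deg\phi$ denotes the common value of $\deg\phi_t$ for large $t$.

Tracks are a variant of the approaching maps of strong shape theory. By compactness, they have the following property:

$$\begin{gathered}\text{if } C\subseteq\Delta\text{ is compact and }W\supseteq H\cap(C\times\mathbb R^n)\text{ is open,}\\ \text{then }\phi_t|_C\subseteq W\text{ for all large }t.\end{gathered}\tag{2}$$

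**Lemma 2.3.** *The profile $H$ of any $F\in\mathcal X_c$ has connected values and has a track $\phi$. If $H$ is $\mathbf R_0$, one can take $\deg\phi=\deg F$.*

**Proof.** The map $\Psi(t,v)\doteq F(tv)/c(t)$ is bounded and cusco on $E$, so it takes connected sets to connected sets. Therefore

$$H(v)=\bigcap_{j\geq1}\operatorname{cl}\Psi\big([j,+\infty[\times\{v'\in\Delta:|v'-v|\le1/j\}\big)$$

is a decreasing intersection of compact connected sets, and is connected.

By the definition of $H$, there is a positive continuous function $\varepsilon(t)\to0$ such that the open set $U\doteq\{(t,v,w):(v,w)\in\mathcal O_{\varepsilon(t)}(H)\}$ contains the graph of $\Psi$. We use Cellina's approximation argument [3]. For each $p\in E$, choose $r_p>0$ and an open convex set $W_p$ with

$$\Psi(\mathbb B(p,2r_p))\subseteq W_p,\qquad \mathbb B(p,2r_p)\times W_p\subseteq U,$$

where the balls are taken in $E$. Take a locally finite partition of unity $\{\chi_i\}$ subordinate to balls $\mathbb B(p_i,r_{p_i})$, choose $y^i\in\Psi(p_i)$, and put $\phi\doteq\sum\chi_iy^i$. Given $p$, choose among the indices with $\chi_i(p)>0$ one of largest radius. The corresponding set $W_{p_i}$ contains both $\phi(p)$ and $\Psi(p)$. Hence

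$$\{p\}\times\operatorname{co}\big(\Psi(p)\cup\{\phi(p)\}\big)\subseteq U,\tag{3}$$

and $\phi$ is a track.

If $H$ is $\mathbf R_0$, fix $t$ such that $\varepsilon<\operatorname{dist}(H,N)$ on $[t,+\infty[$. For large $L$, the set $\Omega\doteq\{z:\langle e,z^+\rangle<t,\ |z^-|<L\}$ contains all zeros of $\Phi_F$, and by (3) the homotopy

$$(1-s)F(z^+)+s\frac{c(t)}t\hat\phi_t(z^+)-z^-,\qquad0\le s\le1,$$

has no zero on $\partial\Omega$. Thus $\deg F=\deg(\frac{c(t)}{t}\phi_t)=\deg\phi$. □

**Lemma 2.4.** *Let $H\in\mathcal K$ have connected values and a track $\phi$. Then $H$ is the profile of a continuous function $F\in\mathcal X_c$. If $H$ is $\mathbf R_0$, one can take $\deg F=\deg\phi$. Otherwise one can take $\mathcal S(0,F)$ unbounded.*

**Proof.** Take a sequence $(v^j,w^j)\in H$ that has every point of $H$ as a cluster point. The open $1/j$-neighborhood $W_j$ of $H(v^j)$ is path connected. By (2), there are points $p_j=(t_j,v^j)$ with $t_1>2$, $t_{j+1}>t_j+2$ and $\phi(p_j)\in W_j$. Choose $0<r_j<1/(2j)$ such that $\phi(p)\in W_j$ whenever $|p-p_j|\le2r_j$. Let $\gamma_j:[0,1]\to W_j$ be a path from $w^j$ to $\phi(p_j)$. Writing $\eta=|p-p_j|/r_j$, define

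$$\tilde\phi(p)\doteq\begin{cases}\gamma_j(\eta),&\eta\le1,\\ \phi\big(p_j+(\eta-1)(p-p_j)\big),&1\le\eta\le2,\end{cases}$$

and let $\tilde\phi=\phi$ outside these disjoint balls. The $j$-th modification stays within $2/j$ of $H$, so $\tilde\phi$ is a track. It agrees with $\phi$ at the times $t_j+1$, and $\tilde\phi(p_j)=w^j$.

Set $F(tv)\doteq c(t)\tilde\phi_t(v)$ for $t\ge1$, and $F(tv)\doteq tc(1)\tilde\phi_1(v)$ for $0\le t\le1$. The profile of $F$ is $H$. In the $\mathbf R_0$ case, the last paragraph of the preceding proof gives $\deg F=\deg\tilde\phi=\deg\phi$. If instead $(v,w)\in H\cap N$, let this point occur infinitely often in the sequence. Then $t_jv\in\mathcal S(0,F)$ for infinitely many $j$. □

**Lemma 2.5.** *Let $F\in\mathcal X_c$ be a continuous function with $\mathbf R_0$ profile and $\deg F=0$. Then some continuous function $F'$, equal to $F$ outside a bounded set, has $\mathcal S(0,F')=\emptyset$.*

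**Proof.** Let $\Omega=\,]-R,R[^n$ contain all zeros of $\Phi_F$. By Hopf's theorem, a map $\partial\Omega\to\mathbb R^n\setminus\{0\}$ of degree zero extends over $\Omega$ without zeros [16, Chapter 5]. So there is a continuous $\Phi:\mathbb R^n\to\mathbb R^n\setminus\{0\}$ equal to $\Phi_F$ off $\Omega$. Put

$$\eta(x)\doteq\min\{R,(3R-|x|_\infty)^+\},\qquad F'(x)\doteq\Phi(x-\eta(x)e).$$

Then $F'(x)=F(x)$ for $|x|_\infty\ge3R$.

Suppose that $x\in\mathcal S(0,F')$, and let $z=x-\eta(x)e$. Since $F'(x)\ne0$, some $x_i$ vanishes. If $|x|_\infty\le2R$, then $z_i=-R$; otherwise $\max_jz_j\ge R$. In both cases $z\notin\Omega$, so

$$F(z^+)=F'(x)+z^-\ge z^-.$$

If $z_j>0$, then $x_j>0$, and hence $F_j(z^+)=0$. Consequently $z'\doteq z^+-F(z^+)$ is a zero of $\Phi_F$ with $|z'_j|\ge|z_j|$ for all $j$. Thus $z'\notin\Omega$, a contradiction. □

**Theorem 2.6.** *Let $H\in\mathcal K$.*

(a) *$H$ is a profile if and only if it has connected values and a track.*

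(b) *If $H$ is an $\mathbf R_0$ profile, then $D(H)$ is the set of degrees of its tracks. If $0\in D(H)$, then $\mathcal S(0,F)=\emptyset$ for some continuous function $F$ with profile $H$.*

(c) *A profile $H$ is forcing if and only if it is $\mathbf R_0$ and $0\notin D(H)$.*

*In particular, the class of profiles, their degree sets and the forcing property do not depend on $c$.*

**Proof.** Assertions (a) and (b), and necessity in (c), follow from the three lemmas. Conversely, if $H$ is $\mathbf R_0$, each set $\mathcal S(q,F)$ is closed and bounded. It is nonempty when $\deg F\ne0$. □

**Remark 2.7.** Given $d>0$, the regularity condition $\mathbf R(d)$ of [8] says that $H(\cdot)+\lambda d$ misses $N$ for all $\lambda\ge0$. For a track $\phi$ and large $t$, the maps $\phi_t+\lambda d$ then deform $\phi_t$ into a positive map while avoiding $N$. A positive map is linearly homotopic to $v\mapsto v$, again avoiding $N$. Hence regular profiles have $D(H)=\{1\}$.

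## 3. Planar and polyhedral profiles

Let $n=2$ and let $H$ be an $\mathbf R_0$ profile. No value of $H$ contains $0$. Moreover, $H(e^1)$ misses the ray $\mathbb R_+e^2$, and $H(e^2)$ misses $\mathbb R_+e^1$. An *argument* on $H$ is a continuous function $\theta(v,w)$ with $w=|w|(\cos\theta,\sin\theta)$. Since the values are connected, adding a multiple of $2\pi$ to an argument gives

$$-\frac{3\pi}2<\theta(e^1,\cdot)<\frac\pi2,\qquad 2\pi(k-1)<\theta(e^2,\cdot)<2\pi k\tag{4}$$

for some integer $k$.

**Theorem 3.1.** *Let $n=2$ and let $H$ be an $\mathbf R_0$ profile.*

(a) *If no value of $H$ separates $0$ from infinity, then $H$ has an argument and $D(H)=\{k\}$, with $k$ as in (4). Moreover, for some $\varepsilon>0$, every continuous $f\subseteq\mathcal O_\varepsilon(H)$ has degree $k$.*

(b) *Otherwise $D(H)=\mathbb Z$.*

*Thus $H$ is forcing exactly when it has an argument and $k\ne0$.*

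**Proof.** (a): For each $v$, a simple polygonal arc from $0$ to infinity misses $H(v)$, and its complement carries a continuous branch of the angle. By upper semicontinuity and compactness, we can divide $\Delta$ into finitely many consecutive segments over each of which $H$ has an argument. At a common endpoint $v$, two such arguments differ by a constant, because $H(v)$ is connected. Adjusting the constants gives an argument $\theta$ on $H$.

Extend $\theta$ by Tietze's theorem, and correct the extension by the principal argument of $we^{-i\theta}$. For small $\varepsilon$, this gives an argument on $\mathcal O_\varepsilon(H)$ that still satisfies (4).

Let $f\subseteq\mathcal O_\varepsilon(H)$. We follow the angle of $\Phi_{\hat f}$ around the square with successive vertices $e^1,e^2,-e^1,-e^2$. On the first side it is $\theta(v,f(v))$. On the second side the map avoids $\mathbb R_+e^1$, so the angle arrives at $2\pi k-\pi$. On the third it increases by $\pi/2$. On the fourth the map avoids $\mathbb R_+e^2$, so the angle ends at $2\pi k+\theta(e^1,f(e^1))$. Hence $\deg f=k$, and $D(H)=\{k\}$. This computation used only the existence of an argument.

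(b): Suppose that $Z\doteq H(\bar v)$ separates $0$ from infinity. Then $\bar v\ne e^1,e^2$. Since $Z$ is a nondegenerate continuum, the components $V_1\ni0$, $V_2\ni\infty$, $V_3,\dots$ of its complement in the Riemann sphere $S^2$ are open discs. Choose homeomorphisms $h_i$ of the open unit disc onto them, with $h_1(0)=0$ and $h_2(0)=\infty$. For $j\ge2$, put

$$U_j\doteq S^2\setminus\bigcup_{i\le j}h_i(\{|\zeta|\le1-1/j\}),$$

using only those indices that occur. Then $\operatorname{cl}U_{j+1}\subseteq U_j$ and $\bigcap_jU_j=Z$. The inclusion of $U_j$ into $S^2\setminus\{h_i(0):i\le j\}$ is a homotopy equivalence. So $\pi_1(U_{j+1})\to\pi_1(U_j)$ is onto, and $U_2$ contains loops of every winding number about $0$.

Let $\phi$ be a track and let $m\in\mathbb Z$. Choose $t_j\uparrow+\infty$ such that $\phi_t(\bar v)\in U_j$ for $t\ge t_j$. Start with a loop in $U_2$ of winding number $m$, based at $\phi_{t_2}(\bar v)$. By surjectivity, we can continue it inductively to a continuous family of loops $\ell_t$, $t\geq t_2$, based at $\phi_t(\bar v)$ and lying in $U_j$ for $t\ge t_j$.

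Identify $\Delta$ with $[0,1]$, oriented from $e^1$ to $e^2$, and take a small positive continuous $\eta=\eta(t)\to0$. On $[\bar v,\bar v+2\eta]$, replace $\phi_t$ by the loop $\ell_t$ followed by the original piece at double speed. After a shift of time, this is a track. Its degree is $\deg\phi+m$, since $\ell_t$ has been inserted into the image of the square considered above. □

For a rational polyhedral profile the criterion is a finite test. Each simplex of a triangulation of $H$ carries an argument, so it suffices to compute winding numbers along edge paths.

**Example 3.2.** Take $c(t)=t\ln(1+t)$ and $F(0)=0$. For $v=(1-s,s)$ and $t>0$, let

$$F(tv)=c(t)(\cos\vartheta,\sin\vartheta),\qquad\vartheta=-\frac\pi2-\frac{5\pi}2s+\frac{2\pi}3\sin\ln t.$$

Each value of the profile is a circular arc of angle $4\pi/3$, and (4) holds with $k=-1$. So the profile is forcing. It is not regular, by Remark 2.7. Nor can it be treated by convexification, since $0\in\operatorname{co}H(v)$ for every $v$.

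We return to arbitrary $n$.

**Theorem 3.3.** *Let $H$ be a polyhedral $\mathbf R_0$ profile. There is $\varepsilon>0$ such that $\mathcal O_\varepsilon(H)\cap N=\emptyset$ and $\deg f\in D(H)$ for every continuous $f\subseteq\mathcal O_\varepsilon(H)$. Moreover, $D(H)$ is recursively enumerable.*

**Proof.** Triangulate $H$ and $\Delta$ so that the projection $\operatorname{pr}:H\to\Delta$ is simplicial [19, Theorem 2.14]. Let $u^1,\dots,u^m$ be the vertices in $\Delta$, and let $\lambda_i$ be the barycentric coordinates. Grouping the barycentric expansion of $y\in H$ according to the projections of the vertices gives

$$y=\sum_i\lambda_i(\operatorname{pr}y)\,y_{[i]}.$$

Where $\lambda_i(\operatorname{pr}y)>0$, the point $y_{[i]}$ depends continuously on $y$, lies in the smallest simplex containing $y$, and projects to $u^i$.

For $0<\delta<1/(2m)$ and $0\le s\le1$, set

$$\psi_s(x)\doteq sx+(1-s)(x-\delta)^+,\qquad \mu_s(v)\doteq\frac{\sum_i\psi_s(\lambda_i(v))u^i}{\sum_i\psi_s(\lambda_i(v))}.$$

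Then $\mu_1$ is the identity, and $|\lambda_i(\mu_s(v))-\lambda_i(v)|\le2(m+1)\delta$. For $s>0$, $\mu_s$ is a homeomorphism of $\Delta$. Indeed, the preimage of $v'$ has coordinates $\psi_s^{-1}(\kappa\lambda_i(v'))$, where $\kappa>0$ is the unique number that makes their sum $1$. The inverse is jointly continuous in $(s,v')$.

Let $r$ retract a neighborhood of $H$ onto $H$. Choose $\varepsilon\le\delta$ so small that, for $f\subseteq\mathcal O_\varepsilon(H)$, the point $y(v)\doteq r(v,f(v))$ is defined and satisfies

$$|y(v)-(v,f(v))|<\delta,\qquad|\lambda_i(\operatorname{pr}y(v))-\lambda_i(v)|<\delta.$$

Since $\lambda_i(v)\ge\delta$ implies $\lambda_i(\operatorname{pr}y(v))>0$, the formula

$$(\mu_0(v),g(v))\doteq\sum_i\lambda_i(\mu_0(v))\,y(v)_{[i]}\in H$$

defines a continuous function $g$. For a constant $L$ depending only on $H$ and the triangulations, $|g-f|\le L\delta$ and $|\mu_s-\mu_0|\le L\delta$.

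Put $\phi_t\doteq g\circ\mu_{1/t}^{-1}$. Its graph lies within $\max|\mu_{1/t}-\mu_0|$ of $H$, so $\phi$ is a track. If $(L+1)\delta<\operatorname{dist}(H,N)$, then every $\phi_t$ avoids $N$, and so does the segment from $f$ to $\phi_1=g$. Therefore $\deg f=\deg\phi\in D(H)$.

Finally, fix a rational polyhedral neighborhood $H'\subseteq\mathcal O_\varepsilon(H)$ of $H$. By uniform approximation, $D(H)$ is the set of degrees of the rational piecewise affine maps $f\subseteq H'$. These maps can be enumerated, and their degrees computed by a signed count of the preimages of a regular value of $\Phi_{\hat f}$. □

## 4. Networks and their multifunctions

In this section $n=3$. We draw an arithmetic circuit inside the triangle $\Delta$ and build a multifunction whose tracks must obey it.

In the image space we use coordinates $\xi$ defined by $w=(\xi_1+4\xi_3,\ \xi_2+4\xi_3,\ 4\xi_3)$. Let $X\subseteq\mathbb R^2$ be the figure eight formed by the boundaries of $[1,2]^2$ and $[2,3]^2$. In the coordinates $\xi$, put

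$$\begin{aligned}B&\doteq[-3,3]^2\times[1,3],&P&\doteq\{\xi:(\max\{|\xi_1|,|\xi_2|\},\xi_3)\in X\},\\ o&\doteq(2,0,2),&T&\doteq\{\xi:\max\{|\xi_1|,|\xi_2|\}=2,\ \xi_3=2\}.\end{aligned}$$

Then $o\in T\subseteq P\subseteq B$, and every point of $B$ is a positive vector $w$. Let $K$ be the union of the segments joining $T$ to $(0,0,-2)$. It is contractible and meets the $\xi_3$-axis only at its apex.

Since $P$ is homeomorphic to $X\times S^1$,

$$\Gamma\doteq\pi_1(P,o)=\langle a,b\rangle\times\langle\tau\rangle.$$

Here $\langle a,b\rangle$ is free on the two loops of $X$ in the half-plane $\xi_2=0$, $\xi_1>0$, and $\tau$ runs once counterclockwise around $T$. For each of the subgroups

$$\langle\tau\rangle,\quad\langle a\rangle,\quad\langle a\tau\rangle,\quad\langle a,b\rangle,\quad\langle a\tau,b\rangle,\quad\langle a,b\tau\rangle,\tag{5}$$

fix a connected rational polygonal graph $Y\subseteq P$ through $o$ whose fundamental group has that subgroup as its image. For $\langle\tau\rangle$, take $T$. For the others, take the corresponding loop or union of two loops. We represent $a\tau$ by a simple closed polygon in the torus swept out by $a$; this torus meets the loop $b$ only at $o$. The class $b\tau$ is treated likewise.

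Let $Q\doteq\,]0,2[\times]0,1[$, with coordinates $(s,u)$. We identify its closure, by a fixed rational affine map, with a subset of $\operatorname{ri}\Delta$.

**Definition 4.1.** A *network* is a family of closed rational rectangles in $Q$, with sides parallel to the axes, called *nodes* and *wires*, with the following properties.

(i) The nodes are pairwise disjoint, and so are the wires. For each $s_0<2$, only finitely many rectangles meet $\{s\le s_0\}$.

(ii) The left side of each wire lies in the relative interior of the right side of a node, which it *leaves*. Its right side lies in the relative interior of the left side of a node, which it *enters*. It meets the nodes nowhere else.

(iii) Each wire is labelled by a subgroup in (5) or by a one-element subset of $\Gamma$. In the latter case it is called *constant*.

(iv) Each node is a *junction*, a *free node*, or the unique *output*. The output lies in $\{s<1\}$. Exactly one wire enters it, labelled $\langle\tau\rangle$, and none leaves it.

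A *flow* assigns to each wire an element of its label so that, at every junction, the product of the entering elements equals the product of the leaving elements. Both products are taken from bottom to top. The flow has *value* $m$ if $\tau^m$ enters the output.

Given a network, define $H^0:Q\hookrightarrow\mathbb R^3$ as follows.

- On junctions, free nodes and the output, its value is $P$, $B$ and $K$, respectively.
- On the remaining points of a nonconstant wire, its value is the graph $Y$ belonging to the label.
- On the remaining points of a constant wire $[s_0,s_1]\times[u_0,u_1]$, its value is $\{\ell(u)\}$. Here $\ell:[u_0,u_1]\to P$ is a rational piecewise affine loop at $o$ representing the label.
- Everywhere else its value is $\{o\}$.

Let $\rho\equiv1$ for a finite network, and $\rho(s,u)=\min\{1,2-s\}$ for an infinite one. The *multifunction of the network* is

$$H(v)\doteq o+\rho(v)\big(H^0(v)-o\big)\quad(v\in Q),\qquad H(v)\doteq\{o\}\quad(v\in\Delta\setminus Q).\tag{6}$$

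The graph of $H^0$ is closed over $Q$: the value on a node contains $o$ and the values on its wires, and the values along the horizontal sides of a wire contain $o$. Also, $H(v)\to\{o\}$ as $v$ approaches $\partial Q$. Hence $H\in\mathcal K$, and its values are connected. Off the output they lie in $B$, while on the output $v>0$ and $0\notin K$. So $H$ is $\mathbf R_0$. For a finite network it is rational polyhedral.

**Proposition 4.2.** *There is a sign $\sigma\in\{-1,1\}$, independent of the network, such that the degrees of the tracks of $H$ are exactly the integers $1+\sigma m$, where $m$ is the value of a flow.*

**Proof.** *Step 1: a track determines a flow.* Fix a retraction $r:U\to P$ of an open neighborhood so small that the segments $[w,r(w)]$ miss the $\xi_3$-axis. For each of the six graphs $Y$, fix a retraction $r_Y:U_Y\to Y$ of an open neighborhood such that $[w,r_Y(w)]\subseteq U$. Let $U_0$ be an open ball about $o$ contained in every $U_Y$.

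A path $\gamma$ in $U$ with endpoints in $U_0$ defines an element $[\gamma]\in\Gamma$: join its endpoints to $o$ by segments and apply $r$. This element is multiplicative under concatenation, invariant under homotopies of such paths, and trivial for paths in $U_0$. If $\gamma$ lies in $U_Y$, it belongs to the subgroup associated with $Y$.

Let $\phi$ be a track, and put $\psi_t\doteq o+(\phi_t-o)/\rho$ on $Q$. Property (2) holds for $\psi_t$ and $H^0$ on compact subsets of $Q$.

A *cross-section* of a wire is an upward vertical segment in $Q$ that crosses it, has both endpoints outside it, and meets no other rectangle. For a cross-section $I$ and large $t$, property (2) shows that $[\psi_t|_I]$ is defined and belongs to the label. For a constant wire this uses the uniform convergence $\psi_t|_I\to H^0|_I$, which also follows from (2). By continuity in $t$, the element is constant for large $t$. Any two cross-sections of a wire are joined by a compact family of cross-sections, so they give the same eventual element. We assign this element to the wire.

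Enlarge a junction slightly to a rectangle $C$ that meets only this node and its wires. For large $t$, $\psi_t$ maps $C$ into $U$. It maps $\partial C$ into $U_0$, except along cross-sections of the entering wires on the left and of the leaving wires on the right. The left and right sides of $C$ therefore define the same element of $\Gamma$. This is the junction equation. Each equation involves finitely many wires, so the assignment is a flow even if the network is infinite.

*Step 2: every flow arises in this way.* Given a flow, put $f^0=o$ off the rectangles. On each wire, put $f^0(s,u)=\ell(u)$, where $\ell$ is a loop at $o$ representing the assigned element. We take $\ell$ in $Y$ on a nonconstant wire, and take the prescribed loop on a constant one.

On the boundary of each node we now have a loop, equal to $o$ away from the wires. At a junction it is null-homotopic in $P$, by the junction equation. At the other nodes it is null-homotopic in the contractible set $B$ or $K$. Thus $f^0$ extends to a continuous selection of $H^0$. Applying (6) gives a continuous selection $f$ of $H$. The constant track $\phi_t=f$ determines the given flow.

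*Step 3: computation of the degree.* Let $\phi$ determine a flow of value $m$. Enlarge the output slightly to a rectangle $C\subseteq\{s<1\}$. For large $t$, write $f=\phi_t=(f',f_3)$ in the coordinates $\xi$, with $f'$ taking values in $\mathbb R^2$. By (2) and Step 1:

- $f(v)$ is a positive vector for $v\in\Delta\setminus\operatorname{ri}C$;
- if $v\in C$ and $f'(v)=0$, then $f_3(v)<0$;
- $f'$ has no zero on $\partial C$, and its winding number along $\partial C$, traversed upward on the left side, is $m$.

Let $q=4e$, whose $\xi$-coordinates are $(0,0,1)$. We compute $\deg f$ from the zeros of $\Phi_{\hat f}+q$. The only zero with $z^+=0$ is $z=-q$, and it has index $1$. At any other zero, $z^+=\lambda v$ with $\lambda>0$, $v\in\Delta$ and $\langle v,\lambda f(v)+q\rangle=0$. This forces $v\in\operatorname{ri}C$, and so $z=\lambda v>0$.

In the coordinates $(v,\lambda)$ and $\xi$, the map on this region is

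$$(v,\lambda)\mapsto\big(\lambda f'(v),\ 1+\lambda f_3(v)\big).$$

Deform it linearly into $(f'(v),1-\lambda)$. At parameter $\kappa\in[0,1]$, a zero satisfies

$$f'(v)=0,\qquad\lambda=\big(\kappa-(1-\kappa)f_3(v)\big)^{-1}.$$

These zeros stay in a compact subset of $\operatorname{ri}C\times]0,+\infty[$. By the product formula for the degree, they contribute $\sigma m$, where $\sigma$ depends only on the orientations of our fixed coordinates. Hence $\deg\phi=1+\sigma m$. □

We now show that networks can do arithmetic. We draw nodes one at a time, from left to right. Each new node receives a block of adjacent wires, possibly empty, and replaces it by another block. This is always geometrically possible: make the node slightly taller than the block it receives, or place it in a gap if the block is empty, and make the new wires thin.

For $\alpha\in\{\tau,a,a\tau\}$, an *$\alpha$-wire* is a wire labelled $\langle\alpha\rangle$. It *carries* the integer $i$ when it is assigned $\alpha^i$. A piece of network *realizes* an operation if the assignments to its incoming and outgoing wires that extend over the piece are exactly those allowed by the operation.

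**Lemma 4.3.** *Finite pieces of network realize the following operations on integers carried by adjacent $\tau$-wires: creating an arbitrary or a prescribed integer, discarding, requiring an integer to vanish, adding, copying, interchanging, and multiplying.*

**Proof.** A free node creates an arbitrary integer, or discards a wire with any label. To create a prescribed $m$, run a constant wire labelled $\{\tau^m\}$ from a free node into a junction with one leaving $\tau$-wire. The junctions $\tau^i=1$ and $\tau^i\cdot\tau^j=\tau^k$ give the vanishing requirement and addition.

Any two of $\tau,a,a\tau$ form a basis of $\langle a,\tau\rangle\cong\mathbb Z^2$. So a junction with one of these three types entering and the other two leaving has uniquely determined outputs:

$$\tau^i=a^{-i}\cdot(a\tau)^i,\qquad a^i=\tau^{-i}\cdot(a\tau)^i,\qquad(a\tau)^i=a^i\cdot\tau^i.$$

Discarding one output converts one type into another, up to sign. The chain $\tau\to a\tau\to a\to\tau$ turns $i$ into $-i$, so signs can be corrected. Keeping both outputs and converting them back gives copying. To interchange two integers, convert the lower wire into an $a$-wire, use the junction $a^i\cdot\tau^j=\tau^{j'}\cdot a^{i'}$, and convert back.

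To multiply $i$ and $j$, convert the lower wire into an $a$-wire. Between the two wires, create a constant wire labelled $\{b\}$. Then use three successive junctions:

$$a^i\cdot b\cdot\tau^j=g_1\cdot a^{i'}\cdot b\cdot g_2,\qquad g_1=\tau^l\cdot g_3,\qquad g_3\cdot g_2=\tau^k.\tag{7}$$

Each factor in (7) is one wire. The wires $g_1,g_2,g_3$ have labels $\langle a,b\tau\rangle$, $\langle a,b\rangle$ and $\langle a\tau,b\rangle$, respectively. After the first junction discard $a^{i'}$ and $b$, and after the second discard $\tau^l$. The wires entering each junction are then adjacent.

For $h\in\langle a,b\rangle$, let $|h|_a$ and $|h|_b$ denote its exponent sums. The label of $g_1$ says that $g_1=h\tau^{|h|_b}$ for some such $h$. The last two equations of (7) are then equivalent to

$$g_3=h\tau^{|h|_a},\qquad l=|h|_b-|h|_a,\qquad g_2=h^{-1},\qquad k=|h|_a.$$

The first becomes $j=|h|_b$ and $a^ib=ha^{i'}bh^{-1}$. Exponent sums give $i'=i$, so $h$ commutes with $a^ib$. This element belongs to the free basis $\{a,a^ib\}$, and hence generates its centralizer. Thus $h=(a^ib)^j$ and $k=ij$. Conversely, this choice of $h$ solves (7) for all $i$ and $j$. □

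## 5. Degree sets and forcing profiles in dimension at least three

**Theorem 5.1 (General realization theorem).** *Let $n\ge3$. Let $p_1,p_2,\dots$ be a finite or infinite list of integer polynomials, each involving finitely many of the unknowns $x_0,x_1,\dots$. For every set $J$ of indices there is an $\mathbf R_0$ multifunction $H_J\in\mathcal K$ with the following properties.*

(a) *$H_J$ is a profile if and only if the system $p_j(x)=0$, $j\in J$, has a solution in integers. In that case*
$$D(H_J)=\{x_0:\ x\text{ is an integer solution}\}.$$

(b) *The map $J\mapsto H_J$ is continuous from the product topology to the Hausdorff distance.*

(c) *For a finite list, $H_J$ is rational polyhedral and can be computed from the list and $J$.*

**Proof.** Suppose first that $n=3$. We apply Lemma 4.3. In the strip $0<s<1$, create $x_0$, copy it, and send $\sigma(x_0-1)$ to the output.

The strip $2-2^{1-j}<s<2-2^{-j}$ is used for $p_j$. In it, create the unknowns of $p_j$ that have not yet appeared, and copy all unknowns created so far. Use the copies to compute $p_j(x)$. Multiply the result by a prescribed integer $\epsilon_j$, equal to $1$ if $j\in J$ and to $0$ otherwise, and require the product to vanish. Discard unused copies and pass the unknowns on to the next strip. For a finite list, discard them at the end.

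The values of the flows are exactly the numbers $\sigma(x_0-1)$, where $x$ is a solution. Thus (a) follows from Proposition 4.2 and Theorem 2.6, and (c) follows from the construction. The rectangles do not depend on $J$, and $\epsilon_j$ affects only the loop on one constant wire in the $j$-th strip. If $J$ and $J'$ agree on $\{1,\dots,j\}$, then (6) shows that $H_J$ and $H_{J'}$ are within Hausdorff distance $2^{-j}\operatorname{diam}B$. This proves (b).

Now let $n>3$, and write points as $(x,y)\in\mathbb R^3\times\mathbb R^{n-3}$. Replace each three-dimensional $H$ by

$$H'\doteq\big\{\big((\lambda v,y),(\lambda w,y)\big):\ (v,w)\in H,\ \lambda\ge0,\ y\ge0,\ \lambda+\textstyle\sum_i y_i=1\big\}.$$

This is the join of $H$ with a rational simplex. The operation is continuous, and it preserves connected values and rational polyhedrality. A point $((x,y),(w,y))$ lies in $N$ exactly when $y=0$ and $(x,w)$ lies in the three-dimensional set $N$. In particular, $H'$ is $\mathbf R_0$.

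A track $\phi$ of $H$ gives the track $(\hat\phi_t(x),y)$ of $H'$. It has the same degree, since its normal map is the product of $\Phi_{\hat\phi_t}$ with the identity. Conversely, let $(\alpha_t,\beta_t)$ be a track of $H'$. Then $\beta_t(x,y)-y\to0$ uniformly, so $(\alpha_t,y)$ is a track of the same degree. Also, $\phi_t\doteq\alpha_t(\cdot,0)$ is a track of $H$. For large $t$, the segment from $(\alpha_t,y)$ to $(\hat\phi_t(x),y)$ avoids $N$, because the two maps agree where $y=0$. So the tracks of $H$ and $H'$ have the same degrees. □

We shall use the Davis–Putnam–Robinson–Matiyasevich theorem [18]. It states that every recursively enumerable subset of $\mathbb Z$ is the projection onto one coordinate of the integer zero set of an integer polynomial. Consequently no algorithm decides whether an integer polynomial has an integer zero.

**Theorem 5.2.** *Let $n\ge3$ and $A\subseteq\mathbb Z$.*

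(a) *$A$ is the degree set of an $\mathbf R_0$ profile if and only if $A\ne\emptyset$.*

(b) *$A$ is the degree set of a polyhedral $\mathbf R_0$ profile if and only if $A$ is nonempty and recursively enumerable. The profile can then be taken rational.*

**Proof.** Degree sets are nonempty by definition. For (a), impose for each $m\notin A$ the equation

$$(x_0-m)^2=1+y_{m,1}^2+\dots+y_{m,4}^2,$$

with four new unknowns. By Lagrange's four-square theorem, it can be satisfied exactly when $x_0\ne m$. Now apply Theorem 5.1. In (b), necessity is Theorem 3.3. Sufficiency follows from Theorem 5.1 applied to one polynomial representing $A$. □

For instance, some polyhedral profile in $\mathbb R^3$ has the primes as its degree set. It forces solvability without determining the degree. Step 2 of Proposition 4.2 shows that in all these examples each degree is already attained by a continuous selection of $H$. The oscillations of Lemma 2.4 serve only to make the profile equal to all of $H$.

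Regularity defines an open subset of $\mathcal K$, and copositivity a closed one. Both can be tested on rational polyhedral data. The next theorem shows that no condition of either kind characterizes forcing.

**Theorem 5.3.** *Fix $n\ge3$.*

(a) *No algorithm, given a rational polyhedral $\mathbf R_0$ profile, halts exactly when that profile is forcing. In particular, forcing is undecidable.*

(b) *There is no Borel set $\mathcal B\subseteq\mathcal K$ such that an $\mathbf R_0$ profile is forcing exactly when it belongs to $\mathcal B$.*

*Both assertions remain true when only profiles with $D(H)=\{1\}$ or $D(H)=\{0,1\}$ are considered.*

**Proof.** (a): Given an integer polynomial $p(x_1,\dots,x_k)$, apply Theorem 5.1 to

$$x_0(x_0-1)=0,\qquad(x_0-1)\,p(x_1,\dots,x_k)=0.$$

The resulting profile has degree set $\{1\}$ if $p$ has no integer zero, and $\{0,1\}$ otherwise. Running the supposed algorithm alongside a search for a zero would decide whether $p$ has one.

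(b): A *tree* is a set of finite integer sequences that contains the empty sequence and is closed under taking initial segments. In the product topology, the trees with no infinite branch do not form a Borel set [17, Section 27.A].

Consider the list consisting of $x_0(x_0-1)$ and, for each nonempty integer sequence $\omega=(\omega_1,\dots,\omega_k)$, the polynomial

$$p_\omega\doteq(x_0-1)\Big(\sum_{i=1}^k(x_i-\omega_i)^2-1-\sum_{l=1}^4y_{\omega,l}^2\Big).$$

For a tree $\mathcal T$, impose the first equation and the equations $p_\omega=0$ with $\omega\notin\mathcal T$. There is always a solution with $x_0=1$. There is one with $x_0=0$ exactly when some sequence $(x_1,x_2,\dots)$ has all its initial segments in $\mathcal T$. Theorem 5.1 thus gives a continuous map $\mathcal T\mapsto H_{\mathcal T}$ into the $\mathbf R_0$ profiles, with

$$D(H_{\mathcal T})=\begin{cases}\{0,1\}&\text{if }\mathcal T\text{ has an infinite branch},\\ \{1\}&\text{otherwise.}\end{cases}\tag{8}$$

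The preimage of $\mathcal B$ would be the set of trees with no infinite branch, a contradiction. □

## 6. Sensitivity and sequences of multifunctions

The outer-norm quantity $|H_1-H_2|^+_d$ of [8, Section 6] is at least half the diameter of each value involved. For multivalued profiles we therefore use neighborhoods of graphs. A profile $H$ is *stably forcing* if, for some $\varepsilon>0$, every profile contained in $\mathcal O_\varepsilon(H)$ is forcing.

This property corresponds to the second asymptotic notion of [8]. Given $\{F^k\}\subseteq\mathcal X$, consider all sequences

$$\big(v^m,y^m/c(t_m)\big),\qquad k_m\to+\infty,\quad t_m\to+\infty,\quad v^m\in\Delta,\quad y^m\in F^{k_m}(t_mv^m).$$

They are all bounded exactly when $\{F^k\}$ is $c$-asymptotically bounded on $\Delta$. Their limits form the restriction of $\limsup_k^{\infty,c}F^k$ to $\Delta$, which we call the *profile of the sequence*.

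**Proposition 6.1.** *For an $\mathbf R_0$ profile $H$, the following are equivalent:*

(a) *$H$ is stably forcing;*

(b) *if $\{F^k\}\subseteq\mathcal X$ is $c$-asymptotically bounded on $\Delta$ and its profile is contained in $H$, then, for all large $k$, $\mathcal S(q,F^k)$ is nonempty and compact for every $q$.*

**Proof.** $(a)\Rightarrow(b)$: Take $\varepsilon$ from (a). There is $k_0$ such that $(v,y/c(t))\in\mathcal O_{\varepsilon/2}(H)$ whenever $k,t\ge k_0$, $v\in\Delta$ and $y\in F^k(tv)$. Otherwise the profile of the sequence would contain a point outside $H$. So for $k\ge k_0$ we have $F^k\in\mathcal X_c$, and its profile is forcing.

$(b)\Rightarrow(a)$: If (a) fails, there are $\mathbf R_0$ profiles $H^k\subseteq\mathcal O_{1/k}(H)$ that are not forcing. Theorem 2.6 gives continuous functions $G^k$ with profile $H^k$ and $\mathcal S(0,G^k)=\emptyset$. Choose $t_k\geq1$ such that $(v,G^k(tv)/c(t))\in\mathcal O_{1/k}(H^k)$ for all $t\ge t_k$ and $v\in\Delta$. Put

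$$F^k(x)\doteq\frac{c(t)}{c(t_kt)}\,G^k(t_kx),\qquad t=\max\{1,\langle e,x\rangle\}.\tag{9}$$

Then $\mathcal S(0,F^k)=\emptyset$, the profile of $F^k$ is $H^k$, and $(v,F^k(tv)/c(t))\in\mathcal O_{2/k}(H)$ for all $(t,v)\in E$. So (b) fails. □

**Theorem 6.2.** (a) *If $n=2$, or if $H$ is polyhedral, then a forcing profile $H$ is stably forcing.*

(b) *For each $n\ge3$, there is a forcing profile $H$ with $D(H)=\{1\}$ that is not stably forcing. Moreover, $H$ is the profile of a sequence of continuous functions $F^k$, $c$-asymptotically bounded on $\Delta$, with $\mathcal S(0,F^k)=\emptyset$ for every $k$.*

**Proof.** (a): By Theorems 3.1 and 3.3, for small $\varepsilon$ the set $\mathcal O_\varepsilon(H)$ misses $N$ and contains no continuous map of degree zero. Any track of a profile contained in this open set eventually lies in it. The conclusion follows from Theorem 2.6.

(b): We use (8). Let $\mathcal T$ consist only of the empty sequence, and let $\mathcal T_k$ consist of the initial segments of $(k,k,k,\dots)$. Then $\mathcal T_k\to\mathcal T$, so $H^k\doteq H_{\mathcal T_k}$ converges to $H\doteq H_{\mathcal T}$. We have $D(H)=\{1\}$ and $0\in D(H^k)$. Thus $H$ is forcing but not stably forcing.

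Pass to a subsequence with $H^k\subseteq\mathcal O_{1/k}(H)$, and define $F^k$ by (9). The profile of this sequence is contained in $H$. Since $F^k$ has profile $H^k$ and $H^k\to H$, a diagonal argument gives the reverse inclusion. □

## Conclusion.

For continuous $c\in\mathcal C_0$ and $c$-asymptotically bounded cusco mappings, a profile forces nonempty compact solution sets exactly when it is $\mathbf R_0$ and its degree set omits zero. In the plane this condition is explicit and stable. In every higher dimension, degree sets are arbitrary nonempty sets of integers. There the condition is undecidable on rational polyhedral profiles and is not Borel on general ones. So for $n\geq3$, every Borel or algorithmically verifiable sufficient condition on the profile alone misses some profiles that force solvability.

## References

[1] N. H. Bingham, C. M. Goldie, J. L. Teugels: Regular Variation, Cambridge University Press, Cambridge (1987).

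[2] J. R. Büchi, S. Senger: Definability in the existential theory of concatenation and undecidable extensions of this theory, Z. Math. Logik Grundlagen Math. 34 (1988) 337–342.

[3] A. Cellina: Approximation of set valued functions and fixed point theorems, Ann. Mat. Pura Appl. 82 (1969) 17–24.

[4] A. Cellina, A. Lasota: A new approach to the definition of topological degree for multi-valued mappings, Atti Accad. Naz. Lincei Rend. 47 (1969) 434–440.

[5] M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek, U. Wagner: Extendability of continuous maps is undecidable, Discrete Comput. Geom. 51 (2014) 24–66.

[6] L. Ciobanu, A. Garreta: Group equations with abelian predicates, arXiv:2204.13946.

[7] C. Costoya, V. Muñoz, A. Viruel: Finite sets containing zero are mapping degree sets, arXiv:2301.13719.

[8] F. Flores-Bazán: Asymptotically bounded multifunctions and the MCP beyond copositivity, J. Convex Anal. 17 (2010) 253–276.

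[9] F. Flores-Bazán, R. López: Asymptotic analysis, existence and sensitivity results for a class of multivalued complementarity problems, ESAIM Control Optim. Calc. Var. 12 (2006) 271–293.

[10] P. Franek, M. Krčál: Robust satisfiability of systems of equations, J. ACM 62 (2015), Article 26.

[11] E. Gafni, E. Koutsoupias: Three-processor tasks are undecidable, SIAM J. Comput. 28 (1999) 970–983.

[12] L. Górniewicz: Topological Fixed Point Theory of Multivalued Mappings, 2nd ed., Springer, Dordrecht (2006).

[13] M. S. Gowda: Polynomial complementarity problems, arXiv:1609.05267.

[14] M. S. Gowda, J.-S. Pang: Some existence results for multivalued complementarity problems, Math. Oper. Res. 17 (1992) 657–669.

[15] M. S. Gowda, D. Sossa: Weakly homogeneous variational inequalities and solvability of nonlinear equations over cones, Math. Program. 177 (2019) 149–171.

[16] M. W. Hirsch: Differential Topology, Springer, New York (1976).

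[17] A. S. Kechris: Classical Descriptive Set Theory, Springer, New York (1995).

[18] Yu. V. Matiyasevich: Hilbert's Tenth Problem, MIT Press, Cambridge (1993).

[19] C. P. Rourke, B. J. Sanderson: Introduction to Piecewise-Linear Topology, Springer, Berlin (1972).
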